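# Towards a Short Proof of Optimality in Anchored E-Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Xu, Ramchandran, Jiao and Jordan (2026) give a formula for the best worst-case growth rate of an e-value that detects an anchored watermark, and deduce the best expected stopping time. Their converse first restricts attention to diagonally dominant e-values and then solves the restricted problem at length. For that class, we give a half-page proof under the original hypotheses. The restriction itself rests on a relabeling that is invalid for non-uniform anchors. We remove it for two-letter alphabets, and whenever $n\min p_0\ge 10^9\delta$, where $n$ is the alphabet size, $p_0$ the anchor and $\delta$ the tolerance. The converse therefore holds at full strength for uniform anchors, for $n=2$, and for all sufficiently large $n$. For the remaining parameters we fall short: we do not prove it for e-values outside the restricted class.

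## 1 Introduction

A statistical watermark couples the tokens of a language model with pseudorandom seeds, and a detector tests for this dependence (Aaronson, 2022; Kirchenbauer et al., 2023). In the *Anchored E-Watermarking* model of Huang et al. (2026), the seeds follow a known distribution $p_0$ on $n$ letters. The tokens follow an unknown distribution within $\ell_1$ distance $\delta<\min p_0$ of it. Their main theorem identifies the best growth rate of evidence as

$$
J^*=H(p_0)+\Big(1-\frac\delta2\Big)\log\Big(1-\frac\delta2\Big)+\frac\delta2\log\frac{\delta}{2(n-1)}. \tag{1}
$$

Attaining this rate takes one calculation, so the substance of the theorem is the converse. The existing argument for it has two drawbacks. It is long, passing through cycle cancellation, flow decomposition, subpath optimality and a perturbation analysis of an optimal detector. It also treats only e-values whose best coupling at the anchor is the diagonal one, which we call *aligned*, and its reduction to that case has a gap (Remark 4.2). This leaves a question:

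> *Is there a direct reason why no e-value grows faster than $J^*$?*

In this work we argue from the adversary's side. Given an e-value, we find two letters $a,b$ such that moving mass $\delta/2$ from $b$ to $a$ holds its growth to $J^*$. No optimal detector has to be analyzed.

**Theorem 1.1** (Informal version of Theorems 4.1 and 4.4). *An explicit e-value attains the rate $J^*$, with worst-case expected stopping time asymptotic to $\log(1/\alpha)/J^*$. No aligned e-value does better. No e-value at all does better if $p_0$ is uniform, if $n=2$, or if $n\min p_0\ge10^9\delta$.*

For aligned e-values, $a$ is the letter with the largest normalized diagonal entry, and $b$ comes from a telescoping sum on a tree. This replaces the whole of the earlier converse argument. The rest of our proof concerns e-values that the earlier argument does not reach. Section 5 states what is left open.

### 1.1 Related works

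**Statistical watermarking.** The view of a watermark as a coupling is developed by Huang et al. (2023), and He et al. (2026) study its fixed-horizon limits. Su et al. (2026) and Luo et al. (2026) construct e-processes for watermark detection. The closest work is Huang et al. (2026), which contains the only argument for (1) that we know. The model, the formula and the optimal e-value are theirs. We also take three ideas from them: normalizing rows, testing extreme targets, and describing optimal couplings by paths. We invoke none of their lemmas.

**Entropy inequalities and sequential testing.** Our tree lemma is a variant of Kraft's inequality (Cover and Thomas, 2006). For two letters we compare entropy with the Bhattacharyya parameter, a device familiar from polar coding (Arıkan, 2009). The functional in Lemma A.2 is a multiple of the cumulative residual entropy (Rao et al., 2004), and its sublinearity is a standard property of signed Choquet integrals (Wang et al., 2020). Its use as a lower bound on conditional entropy comes from Li and El Gamal (2018, Proposition 1); see also Li (2025). The stopping-time argument is Wald's (1947).

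## 2 Preliminaries

An *e-value* is a nonnegative statistic with expectation at most one under the null. Logarithms are natural, with $\log0=-\infty$ and $0\log0=0$. We write $H$ for entropy, $h_2$ for binary entropy and $\mathbf e_v$ for a coordinate vector. We use three textbook facts.

- *Gibbs' inequality.* Probability vectors $x,y$ satisfy $\sum_s x_s\log(1/y_s)\ge H(x)$.
- *Maximal couplings.* The least off-diagonal mass of a coupling of $p$ and $q$ is $\|p-q\|_1/2$. Couplings attaining it are called maximal.
- *Birkhoff's theorem.* Every doubly stochastic matrix is a convex combination of permutation matrices.

## 3 Problem Formulation

We recall the model of Huang et al. (2026).

**Anchor and target.** Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$. The anchor $p_0$ is a distribution on $\mathcal V$, and we always assume $\min p_0>\delta>0$. The target belongs to the set $\mathcal Q$ of distributions $q$ with $\|q-p_0\|_1\le\delta$.

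**Generator.** Knowing $q$, the generator draws a token $v$ and a seed $s$ from a coupling $w\in\mathcal P(p_0,q)$. This is a nonnegative matrix with row sums $q$ and column sums $p_0$.

**E-value.** The detector chooses from the set $\mathcal E$ of functions $e:\mathcal V^2\to[0,\infty)$ with $\sum_{v,s}q(v)p_0(s)e(v,s)\le1$ for all $q\in\mathcal Q$.

### 3.1 Robust log-optimality

The detector seeks to maximize

$$
J(e)=\inf_{q\in\mathcal Q}J(e,q),\qquad J(e,q)=\sup_{w\in\mathcal P(p_0,q)}\sum_{v,s}w(v,s)\log e(v,s).
$$

**Definition 3.1** (Aligned e-value). An e-value is *aligned* if $J(e,p_0)$ is attained by the diagonal coupling, possibly after a permutation of the seeds that preserves $p_0$.

Every e-value satisfying the diagonal dominance condition of Huang et al. (2026, Lemma A.1) is aligned, because the off-diagonal part of a coupling with equal marginals decomposes into cycles. If $p_0$ is uniform, every e-value is aligned by Birkhoff's theorem.

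### 3.2 Stopping time

In round $t$, an adversary $\mathcal A$ picks $q^t\in\mathcal Q$ using the past. A generator $\mathcal G$ then draws $(v^t,s^t)$ from a coupling in $\mathcal P(p_0,q^t)$. Let $\tau_\alpha$ be the first $T$ with $\sum_{t\le T}\log e(v^t,s^t)\ge\log(1/\alpha)$, and set

$$
\mathrm{SC}(e)=\sup_{\mathcal A}\inf_{\mathcal G}\liminf_{\alpha\to0}\frac{\mathbb E[\tau_\alpha]}{\log(1/\alpha)}.
$$

## 4 Theoretical Results

### 4.1 Optimal log-growth rate

The e-value of Huang et al. (2026) is

$$
e^*(v,v)=\frac{1-\delta/2}{p_0(v)},\qquad e^*(v,s)=\frac{\delta}{2(n-1)p_0(s)}\quad(s\ne v).
$$

**Theorem 4.1** (Log-growth rate).

*Achievability. We have $e^*\in\mathcal E$ and $J(e^*)=J^*>0$. For each $q$, the couplings attaining $J(e^*,q)$ are exactly the maximal couplings.*

*Converse. Let $e\in\mathcal E$, and suppose that at least one of the following holds:*

- *(a) $e$ is aligned, which is automatic for uniform $p_0$;*
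- *(b) $n=2$;*
- *(c) $n\min p_0\ge10^9\delta$, which is automatic for $n\ge10^9$.*

*Then $J(e,q)\le J^*$ for some $q=p_0+\frac\delta2(\mathbf e_a-\mathbf e_b)$ with $a\neq b$.*

The coupling displayed in Huang et al. (2026, Theorem 4.1) has off-diagonal mass $\delta/2$. By (2) below, it always earns exactly $J^*$. It is the inner optimizer when $\|q-p_0\|_1=\delta$, while for interior targets a maximal coupling earns strictly more.

**Remark 4.2** (Relationship to the earlier reduction). Huang et al. (2026, Corollary A.5) obtain diagonal dominance by permuting the columns of $r(v,s)=p_0(s)e(v,s)$. This can lower the objective. Take $p_0=(5/9,4/9)$, $\delta=2/9$, and

$$
r=\begin{pmatrix}1/3&2/3\\1&0\end{pmatrix},\qquad r'=\begin{pmatrix}2/3&1/3\\0&1\end{pmatrix}.
$$

Every target has $q(2)\le p_0(1)$, so the generator can avoid the zero of $r$ and the rate is finite. For the diagonally dominant rearrangement $r'$, the target with $q(2)=5/9$ forces mass onto the zero, and the rate is $-\infty$. Permuting the seed distribution as well preserves the objective, but then $\mathcal Q$ is no longer centered at the seed distribution.

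**Remark 4.3** (Role of the hypothesis). It is not enough for the $\ell_1$ ball to lie inside the simplex. Let $p_0$ be uniform on $\mathbb Z/3\mathbb Z$, let $\delta=1/2$, and let $e(v,s)=\frac32\mathbf 1\{s\in\{v,v+1\}\}$. Every target has $\max q\le2/3$ and can be coupled to $p_0$ on the support of $e$. Hence $J(e)=\log\frac32>0.40$, whereas $J^*<0.37$.

### 4.2 Sample efficiency

**Theorem 4.4** (Expected stopping time). *We have $\mathrm{SC}(e^*)=1/J^*$. If $e\in\mathcal E$ and one of (a), (b), (c) holds, then $\mathrm{SC}(e)\ge1/J^*$.*

## 5 Discussions

We have not proved the converse when all of the following hold: $e$ is not aligned, $n\ge3$, and $n\min p_0<10^9\delta$. This requires a non-uniform anchor and $n<10^9$. The constant is crude and exceeds practical vocabulary sizes. We know no counterexample in this range, and by Remark 4.2 the earlier argument does not cover it either. The obstacle for our method is that (6) only narrowly penalizes columns without a dominant entry. That penalty outweighs the error terms only when $n\min p_0/\delta$ is large.

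---

**Notation.** We measure mass in units of $\delta/2$. Put

$$
N=2/\delta,\qquad k=n-1,\qquad P_v=Np_0(v),\qquad \lambda_v=\frac{P_v-1/k}{N-n/k},\qquad C^*=Nh_2(1/N)+\log k.
$$

Then $P_v>2$, $N>2n$, $\lambda$ is a positive probability vector, and $J^*=H(p_0)-C^*/N$.

## A Proof of Theorem 4.1

**Achievability.** Each $\nu_v=p_0(\cdot)e^*(v,\cdot)$ is a probability vector, so $e^*\in\mathcal E$. A coupling with off-diagonal mass $x$ earns

$$
H(p_0)+(1-x)\log\Big(1-\frac1N\Big)+x\log\frac1{Nk}. \tag{2}
$$

This is strictly decreasing in $x$ and equals $J^*$ at $x=\delta/2$. Hence the maximal couplings are the optimizers and $J(e^*)=J^*$. Since $p_0=\sum_v\lambda_v\nu_v$ and $H(\nu_v)=C^*/N$, strict concavity of entropy gives $J^*>0$.

**Converse.** Let $A(v)=\sum_sp_0(s)e(v,s)$. If some $A(v)$ vanishes, every coupling earns $-\infty$. Otherwise the rows of $r(v,s)=p_0(s)e(v,s)/A(v)$ sum to one, and

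$$
\sum w\log e=H(p_0)+\sum w\log r+\sum_vq(v)\log A(v).
$$

The last sum does not depend on $w$. By Jensen's inequality and $e\in\mathcal E$, it is at most zero.

Define the *cost* of a nonnegative matrix $w$ as $\sum w\log(1/r)$. For $a\ne b$, let $w^{ab}$ be a cheapest matrix with row sums $P+\mathbf e_a-\mathbf e_b$ and column sums $P$, and let $C_{ab}$ be its cost. It suffices to prove

$$
\max_{a\ne b}C_{ab}\ge C^*. \tag{3}
$$

We will use that $w^0=(w^{12}+w^{21})/2$ has both marginals equal to $P$.

In cases (b) and (c) we may assume $r>0$. Indeed, replacing $r$ by $(1-\gamma)r+\gamma/n$ raises each $C_{ab}$ by at most $-N\log(1-\gamma)$, which tends to zero with $\gamma$.

### A.1 Aligned e-values

After relabeling the seeds, $\operatorname{diag}(P)$ is cheapest among matrices with both marginals $P$. Put $m_v=r(v,v)$. If some $m_v=0$, then $w^0$ has infinite cost and (3) holds.

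Otherwise give the edge $v\to s$ the weight $r(v,s)/m_s$, and give a walk the product of its edge weights. No cycle has weight above one, since shifting mass around it would improve on the diagonal.

Choose $a$ with $m_a$ largest. Let $x_b$ be the largest weight of a walk from $a$ to $b$. It is attained by a simple path, $x_a=1$, and $x_vr(v,s)\le x_sm_s$ for all $v,s$.

If some $x_b=0$, then $w^{ab}$ must send mass out of the set $\{x>0\}$ through a zero of $r$, so $C_{ab}=\infty$. Otherwise, raise the inequalities $r(v,s)\le x_sm_s/x_v$ to the powers $w^{ab}(v,s)$ and multiply:

$$
\exp(-C_{ab})\le x_b\prod_v m_v^{P_v}. \tag{4}
$$

We must find $b$ for which the right side is at most

$$
\exp(-C^*)=\frac1k\max_{0\le x\le1}x^{N-1}(1-x)\ge\frac1{3Nk}.
$$

If $n=2$, then $x_b=(1-m_a)/m_b$, so (4) is at most $m_a^{N-1}(1-m_a)$, as required.

If $n\ge3$, put $m=\max\{m_a,2^{-1/2}\}$ and define new weights, for $s\ne v$, by

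$$
\omega(v,s)=\frac{r(a,s)}{1-m_a}\quad\text{if }v=a,\qquad \omega(v,s)=\frac{m_v\,r(v,s)}{m^2}\quad\text{if }v\ne a.
$$

The weights leaving $a$ sum to one. Those leaving $v\ne a$ sum to $m_v(1-m_v)/m^2\le1/2$. By Lemma A.1, there is $b\ne a$ such that every path from $a$ to $b$ has $\omega$-weight at most $1/k$.

Expand $x_b$ in (4) along its simple path. An interior vertex $v$ with successor $s$ contributes $m_v^{P_v-1}r(v,s)\le m^{P_v}\omega(v,s)$, because $P_v\ge2$. The endpoint contributes $m_b^{P_b-1}\le m^{P_b-1}$. Therefore

$$
\exp(-C_{ab})\le\frac1k\,m_a^2(1-m_a)\,m^{N-3}.
$$

If $m=m_a$, we are done. Otherwise the right side is at most $\frac4{27k}2^{-(N-3)/2}\le\frac1{3Nk}$, since $N\ge6$. ∎

### A.2 Two letters

If $r(1,1)r(2,2)\ge r(1,2)r(2,1)$, Section A.1 applies. Otherwise the cheapest matrices put as much mass as possible on the antidiagonal. Assume $d=P_1-P_2\ge0$. Then

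$$
w^{12}=\begin{pmatrix}1+d&P_2\\P_2-1&0\end{pmatrix},\qquad\text{and if }d<1,\qquad w^{21}=\begin{pmatrix}0&P_1-1\\P_1&1-d\end{pmatrix}.
$$

The entropy $h_2(t)$ is an increasing convex function of $\sqrt{t(1-t)}$. Indeed, for $t<1/2$ its derivative in that variable is $u/\sinh(u/2)$ with $u=\log\frac{1-t}t$, and this increases with $t$. By Gibbs' inequality in each row and then Jensen's inequality, a matrix $w$ of total mass $N$ costs at least $Nh_2(1/N)=C^*$ whenever

$$
\sum_v\sqrt{w(v,1)\,w(v,2)}\ge\sqrt{N-1}.
$$

If $d\ge1$, then $w^{12}$ satisfies this, because $(1+d)P_2-(N-1)=(d-1)(P_2-1)$.

If $d<1$, average $w^{12}$ and $w^{21}$ with weights proportional to $(1+d)(P_1-1)$ and $(1-d)(P_2-1)$, and let $D$ be the sum of these two numbers. The rows of the average are

$$
\frac{P_1-1}D\big((1+d)^2,\ N-1\big)\qquad\text{and}\qquad\frac{P_2-1}D\big(N-1,\ (1-d)^2\big).
$$

They satisfy the condition with equality. So the average costs at least $C^*$, and (3) follows. ∎

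### A.3 Large alphabets or small tolerance

Let $P_{\min}=\min_vP_v$. Condition (c) gives $kP_{\min}\ge10^9$ and $N\ge2\cdot10^9$. Put $Z=12\log N$ and $\xi=2Z^2/N$, so that $Z\xi\le1/50$. Suppose that (3) fails.

**Step 1: Matching rows to columns.** Call an entry of $r$ *large* if it is at least $5/6$. Each row has at most one. In each column containing a large entry, select one whose row $v$ has the greatest $P_v$.

Permute the columns so that the selected entries are $(v,v)$ for $v$ in a set $G$. The prescribed column sums become a rearrangement $P'$ of $P$. With $j=n-|G|$, we claim that

$$
j\le Z,\qquad P_v-P'_v\le Z\quad(v\in G),\qquad P_v\le Z\quad(v\notin G). \tag{5}
$$

The matrix $w^0$ costs less than $C^*\le1+2\log N$. It therefore puts mass at most $C^*/\log(6/5)\le Z$ outside the large entries. This proves the first two bounds.

For the third, fix $v\notin G$. Let $R_s$ be the set of rows with a large entry in column $s$, and let $Z_s$ be the mass of $w^0$ on the other entries of that column. Then

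$$
\min\{P'_s,P_v\}\le Z_s+\sum_{u\in R_s\setminus\{v\}}\min\{P_u,P_v\}.
$$

If $v\notin R_s$, this follows from $P'_s\le Z_s+\sum_{u\in R_s}P_u$. If $v\in R_s$, it holds because the selected row is at least as heavy as $v$. Sum over $s$. The sets $R_s$ are disjoint and $P'$ rearranges $P$, so cancellation leaves $P_v\le Z$.

**Step 2: Averaging over $b$.** For $v\in G$, put

$$
\ell_v=\log\frac1{r(v,v)},\qquad\beta_v=\log\frac{r(v,v)}{1-r(v,v)}\ge\log5,\qquad o_v=\max\{1+P_v-P'_v,\,0\}.
$$

We show that for every $a\in G$ and $0\le c\le1/100$,

$$
\frac1k\sum_{b\ne a}C_{ab}\ \ge\ L_a+o_a(\beta_a-c)+\log k+j\Big(cP_{\min}-\frac{1+\log k}k\Big), \tag{6}
$$

where $L_a=\sum_{v\in G}(P_v-1/k)\ell_v+(n/k)\ell_a$.

Regard each unselected entry as a vector $f_{vs}=(w^{ab}(v,s))_{b\ne a}$, and write $|f|$ for the sum of the coordinates of $f$. Let $z_v$ be the sum of these vectors over row $v$, and $z'_v$ their sum over column $v$. Let $\rho_v$ be row $v$ of $r$, restricted to its unselected entries and normalized to sum to one. Then

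$$
\sum_{b\ne a}C_{ab}=kL_a+\sum_{v\in G}\beta_v|z_v|+\sum_{v,s}|f_{vs}|\log\frac1{\rho_v(s)}.
$$

Apply Lemma A.2(iii) to each row, then the subadditivity of $\Psi$ to each column in $G$. For $v,s\notin G$ we have $g(\rho_v(s))\ge g(5/6)\ge c$. Hence

$$
\sum_{b\ne a}C_{ab}\ge kL_a+\sum_{v\in G}\Big[\beta_v|z_v|+\Psi(z'_v)-\Psi(z_v)\Big]+c\sum_{v,s\notin G}|f_{vs}|-\sum_{v\notin G}\Psi(z_v).
$$

The marginal constraints control each term.

- For $v\in G\setminus\{a\}$, the vectors $z'_v$ and $z_v+\mathbf e_v$ differ by a constant. By Lemma A.2(i) and (ii), the bracket is at least $\log k+c|z_v|$. There are $k-j$ such letters.
- The vector $z_a-z'_a$ is the constant $1+P_a-P'_a$, so $z_a\ge o_a$ coordinatewise. The bracket for $a$ equals $\beta_a|z_a|\ge ko_a(\beta_a-c)+c|z_a|$.
- For $v\notin G$, we have $z_v=P_v\mathbf 1-\mathbf e_v$, so $\Psi(z_v)=F(k-1)\le1$.

Finally, $\sum_{v\in G}|z_v|+\sum_{v,s\notin G}|f_{vs}|$ includes all the mass in columns outside $G$, which totals at least $kjP_{\min}$. This proves (6).

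**Step 3: Averaging over $a$.** Since $P'$ rearranges $P$,

$$
\sum_v(P_v-1/k)(P_v-P'_v)=\tfrac12\|P-P'\|_2^2\ge0.
$$

Thus $\sum_v\lambda_v(1+P_v-P'_v)\ge1$. By (5), each $v\notin G$ contributes at most $\xi$ to this sum. Therefore

$$
W:=\sum_{v\in G}\lambda_vo_v\ \ge\ W_0:=1-j\xi\ \ge\ 49/50.
$$

Put $u_v=o_v/W$ on $G$ and $u_v=0$ elsewhere. Then $\sum_v\lambda_vu_v=1$ and $0\le u_v\le2Z$. Define

$$
M(u)=N+\frac nk(u-1),\qquad t(u)=\frac{W_0u^2}{M(u)},\qquad\Phi(u)=M(u)\,h_2(t(u))-cW_0u^2.
$$

Average (6) with the weights $\lambda_au_a$. Its first two terms on the right become

$$
\sum_{v\in G}\lambda_v\big[M(u_v)\ell_v+Wu_v^2(\beta_v-c)\big]\ \ge\ \sum_v\lambda_v\Phi(u_v).
$$

Here we used $W\ge W_0$, Gibbs' inequality and $\Phi(0)=0$.

On $(0,2Z]$ we have $t\le4\xi\le1/20$ and $0\le uM'/M\le1$. Consequently

$$
\frac{\Phi''(u)}{W_0}=2\log\frac{1-t}t-\frac{(2-uM'/M)^2}{1-t}-2c>0.
$$

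Jensen's inequality and the concavity of $h_2$ now give

$$
\sum_v\lambda_v\Phi(u_v)\ge\Phi(1)\ge W_0Nh_2(1/N)-c.
$$

Since $\xi Nh_2(1/N)\le\xi Z/6\le1/300$, we conclude that

$$
\max_{a\ne b}C_{ab}\ge C^*-c+j\Big(cP_{\min}-\frac{1+\log k}k-\frac1{300}\Big).
$$

If $j=0$, take $c=0$. If $j\ge1$, take $c=1/100$. Then $kP_{\min}\ge10^9$ gives $(1+\log k)/k\le cP_{\min}/4$, so the parenthesis is at least $\frac32c-\frac1{300}>c$. In both cases (3) holds, a contradiction. ∎

### A.4 Supporting lemmas

**Lemma A.1** (Tree bound). *Give the edges of a directed graph on $k+1$ vertices nonnegative weights. Suppose the weights leaving $a$ sum to at most $1$, and those leaving any other vertex sum to at most $1/2$. Then, for some $b\ne a$, the product of the weights along every path from $a$ to $b$ is at most $1/k$.*

*Proof.* Let $y_b$ be the largest such product, and let $\gamma=\min_{b\ne a}y_b$. We may assume $\gamma>0$. Take a tree of best paths rooted at $a$, that is, a shortest-path tree for the lengths $-\log(\text{weight})$.

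Let $Y_v$ be the sum of $y_s$ over the children $s$ of $v$. Every $v\ne a$ satisfies $y_v-Y_v\ge\gamma$. This is clear for a leaf, and otherwise it follows from $\gamma\le Y_v\le y_v/2$. Summing over $v\ne a$ telescopes to $k\gamma\le Y_a\le1$. ∎

For the second lemma, let $F(y)=y\log(k/y)$ and $g(x)=x-1-\log x$. The function $g$ is nonnegative and decreasing on $(0,1]$. For $f\in[0,\infty)^k$, put

$$
\Psi(f)=\int_0^\infty F\big(\#\{b:f(b)>x\}\big)\,dx.
$$

**Lemma A.2** (Level-set entropy).

*(i) $\Psi$ is subadditive, positively homogeneous, and unchanged by adding a constant vector.*

*(ii) For $z\ge0$ and any coordinate $v$, we have $\Psi(z+\mathbf e_v)-\Psi(z)\ge\log k-|z|\log4$.*

*(iii) Let $f_s\ge0$ be vectors with sum $z$, let $(\rho_s)$ be a positive probability vector, and let $G$ be any set of indices. Then*

$$
\sum_s|f_s|\log\frac1{\rho_s}+\Psi(z)\ \ge\ \sum_{s\in G}\Psi(f_s)+\sum_{s\notin G}g(\rho_s)|f_s|.
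$$

*Proof.* (i) Sort the coordinates as $f_{(1)}\ge\dots\ge f_{(k)}$. Then $\Psi(f)=\sum_i(F(i)-F(i-1))f_{(i)}$. The coefficients decrease because $F$ is concave, and they sum to zero. So $\Psi$ is the maximum, over all orderings of the coordinates, of linear forms that vanish on constants.

(ii) With $i_x=\#\{z>x\}$, the difference equals

$$
\int_{z(v)}^{z(v)+1}\big(F(i_x+1)-F(i_x)\big)\,dx.
$$

For integers $i\ge0$ we have $(i+1)^{i+1}/i^i\le4^i$, so the integrand is at least $\log k-i_x\log4$. It remains to note that $\int_0^\infty i_x\,dx=|z|$.

(iii) For $0\le x<\max z$, let $f_s^x$ equal $f_s/z$ on $\{z>x\}$ and zero elsewhere, so that $f_s=\int f^x_s\,dx$. Fix $x$, and put $y_s=|f_s^x|$ and $i=i_x=\sum_sy_s$. The coordinates of $f_s^x$ lie in $[0,1]$, so Jensen's inequality gives $\Psi(f_s^x)\le F(y_s)$. Consider

$$
B_s=y_s\log\frac1{\rho_s}+y_s\log\frac ki+i\rho_s-y_s.
$$

These numbers sum to $\sum_sy_s\log(1/\rho_s)+F(i)$. We have $B_s\ge F(y_s)$, because $y_s\log(i\rho_s/y_s)\le i\rho_s-y_s$. We also have $B_s\ge y_sg(\rho_s)$, because $y_s\le i\le k$.

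Use the first bound for $s\in G$ and the second for $s\notin G$. Integrate over $x$, and apply $\Psi(f_s)\le\int\Psi(f_s^x)\,dx$, which follows from (i). ∎

## B Proof of Theorem 4.4

Write $Y_t=\log e(v^t,s^t)$, $\tau=\tau_\alpha$ and $B=\log(1/\alpha)$. The event $\{\tau\ge t\}$ is determined before round $t$.

**Lower bound.** Suppose that $J(e,q)\le J^*$ for some $q\in\mathcal Q$. This holds under (a), (b) or (c) by Theorem 4.1, and for $e^*$ by (2). Let the adversary play $q$ in every round, and fix any generator.

We may assume $\mathbb E[\tau]<\infty$. Then almost surely no zero of $e$ is drawn up to time $\tau$, so the variables $Y_t\mathbf 1\{\tau\ge t\}$ are uniformly bounded. Conditioning on the past gives

$$
B\le\mathbb E\sum_{t\le\tau}Y_t=\sum_{t\ge1}\mathbb E\big[Y_t\mathbf 1\{\tau\ge t\}\big]\le J^*\,\mathbb E[\tau].
$$

Hence $\mathrm{SC}(e)\ge1/J^*$.

**Upper bound.** Take $e=e^*$ and let the generator use maximal couplings. Against any adversary, each $Y_t$ has conditional mean at least $J^*$ and satisfies $|Y_t|\le K:=\max|\log e^*|$. For every $T$,

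$$
J^*\,\mathbb E[\min\{\tau,T\}]\le\mathbb E\sum_{t\le\min\{\tau,T\}}Y_t\le B+K.
$$

Letting $T\to\infty$ and then $\alpha\to0$ gives $\mathrm{SC}(e^*)\le1/J^*$. ∎
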